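\documentclass[10pt]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{Identifiability of contaminated asymmetric Laplace\\ cluster-weighted models by unique factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contaminated shifted asymmetric Laplace cluster-weighted model (cSALCWM) of Otto et al.\ (2025) clusters regression data that are skewed and contain atypical points. The main theoretical result of that paper asserts that the model is identifiable up to label switching. The assertion needs a hypothesis: it is false as printed, and it remains false under the distinctness assumption used in its proof. A short, self-contained proof of the entire conclusion is given here, in all dimensions and for any number of components, under a separation condition. The condition is weaker than the one used for the contaminated Gaussian model, and examples show that it is sharp in a precise sense. The proof uses no earlier identifiability theorem. It consists of clearing denominators in a moment generating function and applying unique factorization of polynomials. With no separation assumption, the same argument decides exactly when two parameter vectors define the same density.
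\end{abstract}

\section{Introduction}\label{sec:intro}

The clusters found by a mixture model can be interpreted only if the distribution of the data determines them. This is a delicate matter when each cluster is itself a mixture, since the inner components may be regrouped without changing the density \citep{dizio2007}.

The cluster-weighted model (CWM) of \citet{gershenfeld1997} is a mixture of regressions in which each cluster has its own covariate distribution. \citet{punzo2017} studied the CWM with contaminated Gaussian components. Their condition for identifiability is that any two clusters have different regression coefficients or non-proportional response scale matrices. Similar conditions appear in \citet{punzo2016} and \citet{yi2026}. To allow for skewness, \citet{otto2025} used the shifted asymmetric Laplace (SAL) distribution \citep{franczak2014} and its contaminated version, the cSAL distribution \citep{morris2019}. They called the resulting models the SALCWM and the cSALCWM.

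Proposition~2 of \citet{otto2025} states that the density of a cSALCWM determines the number of components and all their parameters. Its proof, the only one known to us, conditions on the covariates and then quotes the identifiability of finite cSAL mixtures, with a reference to \citet{tortora2024}. The quoted step carries the difficulty, and in the unrestricted form used there it is false. So is the proposition, as Section~\ref{sec:sens} shows. In later work on mixtures of SAL experts, \citet{skhosana2026} take the linear independence of the experts as an assumption.

This note supplies the missing hypothesis and proves the result directly. The idea is that a SAL moment generating function is an exponential divided by a polynomial. Growth at infinity tells the exponentials apart, and divisibility tells the polynomials apart. The joint density therefore has a unique expansion, from which the parameters can be read. There is no need for Bessel functions, conditional mixing weights, or a matching of components at each covariate value.

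Several ingredients are classical. The link between identifiability and linear independence is due to \citet{yakowitz1968}. Isolating a dominant term of a transform goes back to \citet{teicher1963}, and restriction to a suitable line is used, for example, by \citet{holzmann2006}. Fixing a covariate value at which the regressions differ follows \citet{hennig2000}. That device and the final integration also occur in \citet{otto2025}. Our separation condition is modelled on that of \citet{punzo2017}.

Section~\ref{sec:back} fixes the notation, Section~\ref{sec:method} introduces the expansion, and Section~\ref{sec:ident} states the identifiability result. Section~\ref{sec:sens} examines its hypotheses and Section~\ref{sec:disc} concludes. The proofs are in Appendix~\ref{app}.

\section{Required background}\label{sec:back}

Scale matrices are positive definite throughout, as the usual formula for the SAL density requires. Identities between densities are understood almost everywhere.

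\subsection{The SAL distribution}

Let $V\sim\mathrm{Exp}(1)$ and $N\sim\mathcal N_d(0,\Sigma)$ be independent, and let $\mu,\alpha\in\R^d$. The SAL density with parameters $(\mu,\Sigma,\alpha)$ is the density of $\mu+V\alpha+\sqrt V N$, and $\mu$ is its \emph{location}. Conditioning on $V$ shows that its moment generating function (MGF) is, for $t$ near the origin,
\begin{equation}\label{eq:sal}
\frac{e^{t^\top\mu}}{Q(t)},\qquad Q(t)=1-\alpha^\top t-\tfrac12\,t^\top\Sigma t .
\end{equation}
Rescaling about $\mu$ by a factor $c>0$ replaces $(\Sigma,\alpha)$ by $(c^2\Sigma,c\alpha)$, and $Q(t)$ by $Q(ct)$.

\subsection{The cSAL distribution}

Let $0<\delta<1$ and $\eta>1$. The cSAL density with parameters $(\mu,\Sigma,\alpha,\delta,\eta)$ gives weight $1-\delta$ to the SAL density above and weight $\delta$ to its rescaling by $\sqrt\eta$. Its MGF is
\begin{equation}\label{eq:csal}
e^{t^\top\mu}\left(\frac{1-\delta}{Q(t)}+\frac{\delta}{Q(\sqrt\eta\,t)}\right).
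\end{equation}

\subsection{The cluster-weighted models}

For covariates $x\in\R^{d_X}$ and responses $y\in\R^{d_Y}$, put $x^*=(1,x^\top)^\top$. The cSALCWM has density
\begin{equation}\label{eq:cwm}
p(x,y;\theta)=\sum_{g=1}^G\pi_g\,f_{X|g}(x)\,f_{Y|g}(y-\beta_g^\top x^*).
\end{equation}
Here the weights $\pi_g$ are positive and sum to one, $\beta_g$ is a $(1+d_X)\times d_Y$ matrix, and $f_{X|g}$ and $f_{Y|g}$ are the cSAL densities with parameters
\[
(\mu_{X|g},\Sigma_{X|g},\alpha_{X|g},\delta_{X|g},\eta_{X|g})
\quad\text{and}\quad
(0,\Sigma_{Y|g},\alpha_{Y|g},\delta_{Y|g},\eta_{Y|g}).
\]
The vector $\theta$ collects all these quantities. Using SAL densities in \eqref{eq:cwm} gives the SALCWM.

\section{Methodological proposal}\label{sec:method}

We break each SAL density into pieces whose MGFs have irreducible denominators.

If $d\ge2$, then $Q$ is already irreducible over $\R$. Indeed, a factor of degree one would vanish on a hyperplane, which is unbounded, whereas $Q(t)\to-\infty$ as $\|t\|\to\infty$.

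If $d=1$, then $Q(t)=(1-at)(1+bt)$ for some $a,b>0$, and
\begin{equation}\label{eq:pf}
\frac{a+b}{Q(t)}=\frac{a}{1-at}+\frac{b}{1+bt}.
\end{equation}
This is the familiar representation of the SAL distribution as a mixture of the distributions of $\mu+aV$ and $\mu-bV$ \citep{kotz2001,jones2019}.

Accordingly, call a density on $\R^d$ \emph{elementary} if $d\ge2$ and it is a SAL density, or if $d=1$ and it is the density of $\mu+aV$ for some $a\ne0$. In both cases its MGF is $e^{t^\top\mu}/q(t)$, where $q$ is an irreducible polynomial with $q(0)=1$. We call $\mu$ its location and $(\mu,q)$ its \emph{label}. An \emph{elementary term} is a function
\begin{equation}\label{eq:term}
u(x)\,v(y-\beta^\top x^*),
\end{equation}
where $u$ and $v$ are elementary densities and $v$ has location $0$.

Every cSAL density is a combination of elementary densities with positive coefficients. Multiplying out, every component of \eqref{eq:cwm} is a combination of elementary terms with positive coefficients. The following proposition shows that these expansions are unique.

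\begin{prop}\label{prop:indep}
The following hold in all dimensions.
\begin{enumerate}[(a)]
\item Elementary densities with distinct labels are linearly independent.
\item Elementary terms \eqref{eq:term} with distinct triples $(\beta,u,v)$ are linearly independent.
\item A cSAL density determines its parameters $(\mu,\Sigma,\alpha,\delta,\eta)$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:indep}.
\end{proof}

Part (b) says exactly what the density identifies, with no restriction on the parameters: \emph{two cSALCWMs have the same density if and only if they give the same total coefficient to every elementary term.}

\section{Identifiability}\label{sec:ident}

To recover the components, we must know which elementary terms belong together. For $d\ge2$, define the \emph{shape} of a SAL or cSAL density to be the set $\{(c^2\Sigma,c\alpha):c>0\}$. For $d=1$, regard all densities as having the same shape. The \emph{type} of a component, or of an elementary term, consists of its matrix $\beta$, the location of its covariate factor, and the shapes of its two factors. Contamination only rescales, so \emph{all the elementary terms of a component have the type of that component.}

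We call $\theta$ \emph{separated} if its components have pairwise distinct types. Explicitly, for every $g\ne h$, at least one of the following holds:
\begin{enumerate}[(i)]
\item $\beta_g\ne\beta_h$;
\item $\mu_{X|g}\ne\mu_{X|h}$;
\item $d_Y\ge2$ and $(\Sigma_{Y|h},\alpha_{Y|h})\ne(c^2\Sigma_{Y|g},c\,\alpha_{Y|g})$ for all $c>0$;
\item $d_X\ge2$ and $(\Sigma_{X|h},\alpha_{X|h})\ne(c^2\Sigma_{X|g},c\,\alpha_{X|g})$ for all $c>0$.
\end{enumerate}
By (i), almost every $\theta$ is separated. The condition of \citet{punzo2017} implies (i) or (iii). Alternatives (ii) and (iv) also admit clusters whose response parameters all coincide.

\begin{prop}\label{prop:main}
Let $\theta$ and $\tilde\theta$ be parameter vectors of the cSALCWM \eqref{eq:cwm}, with $G$ and $\tilde G$ components, such that $p(x,y;\theta)\equiv p(x,y;\tilde\theta)$. Suppose that $\theta$ is separated, and that either $\tilde\theta$ is separated or $\tilde G\le G$. Then $G=\tilde G$ and, after a permutation of the components of $\tilde\theta$, each of
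\[
\pi_g,\ \ \mu_{X|g},\ \Sigma_{X|g},\ \alpha_{X|g},\ \delta_{X|g},\ \eta_{X|g},\ \ \beta_g,\ \Sigma_{Y|g},\ \alpha_{Y|g},\ \delta_{Y|g},\ \eta_{Y|g}\qquad(g=1,\dots,G)
\]
equals its counterpart in $\tilde\theta$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The same statement and proof hold for the SALCWM, because by Proposition~\ref{prop:indep}(a) a SAL density determines $\mu$ and the factors of $Q$. If $d_X,d_Y\ge2$, every component of a SALCWM is itself an elementary term. In that case Proposition~\ref{prop:indep}(b) gives identifiability among all SALCWMs with pairwise distinct components.

\section{Sensitivity to the hypotheses}\label{sec:sens}

Proposition~2 of \citet{otto2025} is Proposition~\ref{prop:main} without the sentence beginning ``Suppose''. Their proof assumes that the tuples
\begin{equation}\label{eq:distinct}
(\beta_g,\Sigma_{Y|g},\alpha_{Y|g},\delta_{Y|g},\eta_{Y|g}),\qquad g=1,\dots,G,
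\end{equation}
are pairwise distinct. Each example below shows that this is insufficient, and accounts for one part of our hypothesis.

\begin{example}[A restriction on $\tilde\theta$ is needed]\label{ex:split}
Take any $\theta$. Replace its first component by two copies of weight $\pi_1/2$, and change $\delta_{Y|1}$ to $\delta_{Y|1}+\varepsilon$ in one copy and to $\delta_{Y|1}-\varepsilon$ in the other. A cSAL density is affine in $\delta$, so \eqref{eq:cwm} is unchanged, although $\tilde G=G+1$. If the tuples \eqref{eq:distinct} were distinct, they remain so for small $\varepsilon>0$. The unrestricted statement therefore fails at every $\theta$. The same splitting applies to cSAL mixtures without covariates.
\end{example}

\begin{example}[No type may be repeated]\label{ex:share}
Let $s_c$ be the SAL density on $\R^{d_Y}$ with parameters $(0,c^2\Sigma,c\alpha)$. For $0<\lambda<1/5$,
\[
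\tfrac25s_1+\tfrac25s_2+\tfrac15s_4
=\Big[\tfrac25s_1+\lambda s_4\Big]+\Big[\tfrac25s_2+\big(\tfrac15-\lambda\big)s_4\Big].
\]
The brackets are multiples of cSAL densities, with $\eta=16$ and $\eta=4$. Take them as $\pi_1f_{Y|1}$ and $\pi_2f_{Y|2}$, with a common $\beta$ and a common covariate density. Then $G=2$ and $\Sigma_{Y|1}\ne\Sigma_{Y|2}$, yet $\pi_1=2/5+\lambda$ varies while \eqref{eq:cwm} stays fixed.

This construction is available within any type, and further components may be added. Hence a list of $G$ types guarantees identifiability among $G$-component models if and only if it has no repetition. In this sense separation is sharp.
\end{example}

\begin{example}[Dimension one is different]\label{ex:tails}
Let $s_{a,b}$ be the univariate SAL density with location $0$ and $Q(t)=(1-at)(1+bt)$. By \eqref{eq:pf}, two such densities can exchange their left tails:
\[
\tfrac27s_{1,1}+\tfrac57s_{2,3}=\tfrac47s_{1,3}+\tfrac37s_{2,1}.
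\]
The four ratios $a/b$ differ, so none of these densities is a rescaling of another. The identity survives a common rescaling, and hence contamination with a common $(\delta,\eta)$. Using its two sides for the responses, with a common $\beta$ and covariate density, shows that $d_Y\ge2$ cannot be dropped from (iii). Using them for the covariates shows that $d_X\ge2$ cannot be dropped from (iv).
\end{example}

Example~\ref{ex:tails} also shows that distinct components do not make the SALCWM identifiable when $d_X=1$ or $d_Y=1$. \citet{otto2025} deduce identifiability of the SALCWM from the generalized hyperbolic case \citep{gallaugher2022}. However, the SAL distribution is a limiting case of that family \citep{browne2015}, and identifiability need not pass to a limit.

\section{Discussion}\label{sec:disc}

Identifiability of both Laplace CWMs comes from one fact, the linear independence of the functions $e^{t^\top\mu}/q(t)$ with $q$ irreducible and $q(0)=1$. The density always determines its elementary terms, and separation serves only to sort them into clusters. Since Proposition~\ref{prop:main} allows any $\tilde\theta$ with $\tilde G\le G$, a separated parameter vector is identified within the whole $G$-component model. At a particular $\theta$ that is not separated, the clusters may or may not be determined. Proposition~\ref{prop:indep}(b) reduces that question to whether finitely many known terms can be regrouped into components in a second way.

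\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:indep}}\label{app:indep}

\begin{proof}
(a) Suppose that $\sum_k c_ku_k=0$, where the $u_k$ have distinct labels $(\mu_k,q_k)$. Take MGFs and multiply by the product $D$ of the distinct polynomials among the $q_k$. This gives
\[
\sum_\mu P_\mu(t)\,e^{t^\top\mu}=0,\qquad\text{where}\quad P_\mu=\sum_{k:\,\mu_k=\mu}c_k\,\frac{D}{q_k}.
\]
The identity holds near the origin, and hence on $\R^d$ by analyticity.

Suppose that some of the polynomials $P_\mu$ are nonzero, and discard the others. Choose $t_0$ at which no remaining $P_\mu$ vanishes and the numbers $t_0^\top\mu$ are distinct. Along $t=rt_0$ with $r\to\infty$, the term with the largest $t_0^\top\mu$ dominates the rest, a contradiction. Thus every $P_\mu$ is zero.

Now $q_k$ divides every summand of $P_{\mu_k}$ with index other than $k$, so it also divides $c_kD/q_k$. Distinct polynomials with constant term $1$ are not proportional, so by unique factorization $q_k$ does not divide $D/q_k$. Hence $c_k=0$.

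\medskip
(b) Suppose that a finite sum $\sum c_{\beta,u,v}\,u(x)\,v(y-\beta^\top x^*)$ vanishes. For almost every $x$, it vanishes for almost every $y$, and the distinct matrices $\beta$ in it give distinct locations $\beta^\top x^*$. For such $x$, part (a) in the variable $y$ gives $\sum_u c_{\beta,u,v}\,u(x)=0$ for each pair $(\beta,v)$. Part (a) in the variable $x$ then gives $c_{\beta,u,v}=0$.

\medskip
(c) The labels in the expansion of a cSAL density are the pairs $(\mu,q)$ with $q$ an irreducible factor of $Q(t)Q(\sqrt\eta\,t)$. By (a), the density therefore determines $\mu$ and the zero set of this product. On each ray from the origin $Q$ has exactly one zero $z$, so the product has exactly two, namely $z/\sqrt\eta$ and $z$. The ratio of their lengths gives $\eta$, and the farther one is the zero of $Q$. On each line through the origin we now know both roots of the quadratic $Q$, and $Q(0)=1$. This determines $Q$, and with it $\Sigma$ and $\alpha$. Finally, \eqref{eq:csal} determines $\delta$, because $Q(t)\not\equiv Q(\sqrt\eta\,t)$.
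\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
If both vectors are separated we may interchange them, so assume that $\tilde G\le G$. Expand both densities into elementary terms. By Proposition~\ref{prop:indep}(b), the two expansions agree. Collecting the terms of any one type shows that the weighted components of that type have the same sum under $\theta$ as under $\tilde\theta$.

In particular, each of the $G$ distinct types of $\theta$ occurs in $\tilde\theta$. Hence $\tilde G=G$, and each type occurs exactly once on each side. Number the components so that the types match. Then $\beta_g=\tilde\beta_g$, and the substitution $w=y-\beta_g^\top x^*$ gives
\[
\pi_g\,f_{X|g}(x)\,f_{Y|g}(w)=\tilde\pi_g\,\tilde f_{X|g}(x)\,\tilde f_{Y|g}(w).
\]
Integrating over both variables gives $\pi_g=\tilde\pi_g$. Integrating over one at a time then gives $f_{X|g}=\tilde f_{X|g}$ and $f_{Y|g}=\tilde f_{Y|g}$. By Proposition~\ref{prop:indep}(c), all the remaining parameters agree.
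\end{proof}

\end{document}
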